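\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lk}{\mathcal{L}_{\kappa,h}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Prediction Horizons of Learned Double-Well Free Energies via Order
Shadowing of Allen--Cahn Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free energy learned from short trajectories is meant to be used for long
times, yet the usual error bound for its rollout grows exponentially with the
final time $T$. We determine how the effect of an inference error grows for the
scalar Allen--Cahn equation on $\R^d$ or a flat torus. The true potential is
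assumed to have two nondegenerate wells of equal depth and a strictly concave
square root, as the quartic and Flory--Huggins potentials do. The learned
potential is assumed to be smooth and stationary at the same wells. For initial
states that are smooth on the scale of the interface width, we prove that the
stabilized exponential time differencing (ETD1) rollout is trapped pointwise,
up to a small additive error, between two true trajectories with slightly
shifted initial data. The shift and the error are proportional to $T$ for a
difference in well depths, to $\sqrt T$ for discretization and diffusion errors,
and to $\log T$ for an error in the curvature at the wells. They are independent
of $T$ for the remaining error in the shape of the potential. The constants do
not depend on the interface width or the period, and nothing is assumed about
the evolving interface. Examples show that the rates for the well depth, the
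well curvature, the diffusion coefficient, and the time step are optimal. We
also prove that any two potentials of the above class with equal well
curvatures shadow each other for all time, however different they are elsewhere.
\end{abstract}

\begin{keywords}
learned free energy; Allen--Cahn equation; exponential time differencing;
shadowing; long-time error; Modica inequality; inference error.
\end{keywords}

\begin{AMS}
65M15, 65M06, 35K57, 35B51.
\end{AMS}

\section{Introduction}

We begin with a free-energy density $F_\theta$ and a diffusion coefficient $a$
that have been inferred from short observations of
\begin{equation}\label{eq:true}
 u_t=\varepsilon^2\Delta u+f(u),\qquad f=-F',
\end{equation}
and ask for how long they predict the true dynamics. Hu, Ji, and Li \cite{HJL}
learn $F_\theta$ from state pairs and advance it by a stabilized ETD1 scheme,
which preserves the maximum bound and dissipates the learned energy. They bound
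the rollout error by $C_T(\tau+h^2+\delta_F)$, where $\tau$ and $h$ are the step
sizes and $\delta_F=\|F_\theta'-F'\|_\infty$. Their experiments remain accurate
to within one percent at $T=50$ after training on $t\le1.2$. Their constant
$C_T$ is exponential in $T$, so the estimate gives no information beyond
$T\sim\log(1/\delta_F)$. Coarsening takes a time of order $\varepsilon^{-2}$.

Unknown potentials have also been recovered by fixed-point iteration
\cite{KR}, thermodynamically constrained networks \cite{VONN}, and constrained
weak regression \cite{JK}. The structure imposed on the candidates varies.
The potentials in \cite{JK} are symmetric, whereas the endpoint-constrained
network in \cite{HJL} leaves the two well depths free. It is therefore useful to
know which features of a potential must be accurate for a long prediction.

For a known potential there are two established ways to avoid exponential
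constants; see the survey \cite{DF}. Spectral estimates for the linearized
operator give bounds polynomial in $1/\varepsilon$ while the interface is smooth
\cite{FP}. They extend through topological changes if the time integral of the
principal eigenvalue is controlled \cite{BMO,CGP}. Barrier arguments give
convergence to mean curvature flow past singularities \cite{NV}. Shadowing by a
single exact trajectory is known near hyperbolic equilibria \cite{LS}.
When an inference error is inserted as a residual into the spectral estimates,
it has to be smaller than a power of $\varepsilon$.

Sharp-interface theory suggests that much less is needed, since the limiting
motion does not depend on the shape of a potential with wells of equal depth
\cite{Chen,ESS,Ilm}. That is a statement about $\varepsilon\to0$ on bounded
intervals of the slow time $\varepsilon^2t$. It does not compare two potentials
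at fixed $\varepsilon$, on longer intervals, or inside a fattened interface.
We are not aware of an earlier comparison of this kind.

A small forward error for all initial states is impossible, because
\eqref{eq:true} has unstable equilibria. We therefore prove a backward error
estimate. Let $u_s$ be the true solution whose initial state has been raised by
an amount of order $s$, as specified in Section~\ref{sec:setting}. Under
Assumptions~\ref{ass:F}--\ref{ass:learned}, the rollout $u_h^n$ satisfies
\[
\boxed{
\begin{gathered}
 u_{-C\rho}(t_n)-C\rho\ \le\ u_h^n\ \le\ u_{C\rho}(t_n)+C\rho,
 \qquad t_n\le T,\\[2pt]
 \rho=\delta_0+\delta_1\log(3+T)
 +\Bigl(\tau+\frac{h^2}{\varepsilon^2}+\delta_a\Bigr)\sqrt{3+T}+|m|(3+T).
\end{gathered}}
\]
Here $m$ is the difference of the learned well depths, $\delta_a$ is the
relative diffusion error, $\delta_1$ is the curvature error at the wells, and
$\delta_0$ is the remaining shape error. The constant $C$ is independent of
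$T$, $\varepsilon$, and the period. The estimate is informative while $\rho$ is
small. On the coarsening scale $T=\varepsilon^{-2}$, a potential with equal well
depths need only be learned in $C^2$ to accuracy $o(1/|\log\varepsilon|)$.

The proof uses the phase function $\psi=U^{-1}(u)$, where $U$ is the standing
wave, and the discrepancy $z=1-\varepsilon^2|\nabla\psi|^2$. These come from
Modica's gradient bound \cite{Mod} and its parabolic form
\cite{Ilm}; see \cite{Soner} for initial data that violate the bound. A change
of potential that keeps the depths equal perturbs the equation for $\psi$ by a
multiple of $z$. Subtracting a constant from $\psi$ produces a positive multiple
of $z$. One shift of the initial state thus compensates for the inference error
at all later times. To treat the scheme, we bound the curvature of $\psi$
pointwise by the square root of a corrected discrepancy. Related links between
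discrepancy and curvature are used for a free boundary model in \cite{AT}, and
curvature estimates for regular transition layers are proved in \cite{NW}.
The combination of a time-dependent shift with a small additive constant is the
device of Fife and McLeod \cite{FM}.

\paragraph{Main contributions.}
The true potential is subject to Assumption~\ref{ass:F} and the initial state
to Assumption~\ref{ass:data} throughout.
\begin{itemize}
\item Two potentials of this class with the same well curvatures shadow each
other for all time, with a bounded shift (Theorem~\ref{thm:alltime}).
\item The boxed estimate holds for every learned model satisfying
Assumption~\ref{ass:learned} (Theorem~\ref{thm:main}). It gives a forward error
of order $\rho$ on average over the shift of the initial state. It also shows
that a one-parameter correction of the network removes the term linear in $T$.
\item The growth rates attached to $m$, $\delta_a$, $\tau$, and $\delta_1$
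cannot be lowered, even for the quartic potential (Theorem~\ref{thm:sharp}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} states the assumptions and the scheme.
Section~\ref{sec:true} derives pointwise estimates for true trajectories and
proves shadowing for all time. Section~\ref{sec:error} contains the fully
discrete analysis, Section~\ref{sec:sharp} the examples, and
Section~\ref{sec:concl} the conclusions.

\section{The true dynamics and the learned ETD1 scheme}\label{sec:setting}

\subsection{True free energy and initial states}
We consider bounded solutions of \eqref{eq:true} on $\R^d$, $d\ge1$. Periodic
solutions are a special case. Write $\jb{x}=(1+|x|^2)^{1/2}$.

\begin{assumption}[Balanced double well]\label{ass:F}
The density $F\in C^\infty([-1,1])$ is positive on $(-1,1)$, with
$F(\pm1)=F'(\pm1)=0$ and $F''(\pm1)=\lambda_\pm^2$, $\lambda_\pm>0$.
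The function $W=\sqrt{2F}$ satisfies $W''<0$ on $[-1,1]$.
\end{assumption}

\begin{remark}[Examples]
The last condition follows from the others if $F''''>0$ on $[-1,1]$. Indeed,
$F'''$ then changes sign once, in the interior, from negative to positive.
The function $F'^2-2FF''=-W^3W''$ vanishes at $\pm1$ and has derivative
$-2FF'''$, so it is comparable to $(1-u^2)^3$. This covers $(1-u^2)^2/4$, and
the Flory--Huggins potential after its wells are rescaled to $\pm1$ and its
minimum is subtracted.
\end{remark}

Let $U'=W(U)$, $U(0)=0$, so that $U''+f(U)=0$. Set $\lambda=\min\lambda_\pm$ and
$S=-U''/U'=-W'(U)$. Since $S'=-W''(U)U'$, we have $S(\pm\infty)=\pm\lambda_\pm$ and
\begin{equation}\label{eq:S}
 S'\asymp U'\asymp1-U^2\asymp e^{-\lambda_\pm|\xi|}\quad(\pm\xi\ge0),
 \qquad |S^{(j)}|\le C_jS'\quad(j\ge1).
\end{equation}
Fix a number $M\ge1$.

\begin{assumption}[Initial state]\label{ass:data}
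The initial state is $U(\psi_0)$, where $\psi_0$ is smooth and
$\varepsilon^j|\nabla^j\psi_0|\le M$ for $1\le j\le8$.
\end{assumption}

For suitable $M$ and all $\varepsilon\le1$, this includes any fixed smooth
periodic state with values in $(-1,1)$. It also includes the developed
interfaces $U(\varphi/\varepsilon)$ with $\varphi$ smooth and periodic.
For $s\in\R$ let $u_s$ solve \eqref{eq:true} with $u_s(0)=U(\psi_0+s)$.
By the comparison principle, $u_s$ is nondecreasing in $s$.

\subsection{Learned energy and stabilized update}

\begin{assumption}[Learned model]\label{ass:learned}
We have $a>0$, $\|F_\theta\|_{C^9([-1,1])}\le M$, $F_\theta'(\pm1)=0$, and
$\max\{0,\max_{[-1,1]}F_\theta''\}\le\kappa\le M$.
\end{assumption}

The endpoint condition is built into the architecture of \cite[Section~6.2]{HJL}.
Extend $f_\theta=-F_\theta'$ affinely to a $C^{1,1}$ function on $\R$, and set
$H(y)=\kappa y+f_\theta(y)$. Let $\Delta_h$ be the standard second-order
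difference Laplacian on $h\mathbb Z^d$, and $\Lk=\kappa-a\Delta_h$. With
$t_n=n\tau$, the ETD1 rollout \cite{DJLQ,HJL} is
\begin{equation}\label{eq:scheme}
 u_h^{n+1}=\Phi(u_h^n):=e^{-\tau\Lk}u_h^n+\int_0^\tau e^{-s\Lk}H(u_h^n)\,ds,
 \qquad u_h^0=U(\psi_0).
\end{equation}
The semigroup has a nonnegative summable kernel and $H$ is nondecreasing.
Hence $\Phi$ preserves order. Since $\Phi(\pm1)=\pm1$, we have $|u_h^n|\le1$.
We write $h=0$ when $\Delta_h$ is replaced by $\Delta$. We write $\tau=h=0$ for
the learned equation $u_t=a\Delta u+f_\theta(u)$, in which case $t_n$ ranges over
all times.

\subsection{Error measures}
Set
\[
 m=F_\theta(1)-F_\theta(-1),\qquad \delta_a=|a/\varepsilon^2-1|,
\]
and let $\delta_0,\delta_1\ge0$ be any numbers such that
\begin{equation}\label{eq:deltas}
 |f_\theta(u)-f(u)|\le\delta_0(1-u^2)^2+\delta_1(1-u^2),\qquad |u|\le1.
\end{equation}
By Taylor's formula at the nearer well, two valid choices are
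\[
\begin{aligned}
 \delta_0&=\tfrac12\|F_\theta'''-F'''\|_\infty,&
 \delta_1&=\max_\pm|F_\theta''(\pm1)-F''(\pm1)|;\\
 \delta_0&=0,&\delta_1&=\|F_\theta''-F''\|_\infty.
\end{aligned}
\]
For $T\ge0$, put $\Lambda=3+T$, $\ell=\log\Lambda\ge1$, and
\begin{equation}\label{eq:rho}
 \rho=\delta_0+\delta_1\ell+(\tau+h^2/\varepsilon^2+\delta_a)\sqrt\Lambda
 +|m|\Lambda.
\end{equation}
We call the rollout \emph{$\eta$-shadowed up to time $T$} if, at every grid point,
\begin{equation}\label{eq:shadow}
 u_{-\eta}(t_n)-\eta\le u_h^n\le u_\eta(t_n)+\eta\qquad\text{for }t_n\le T.
\end{equation}
Replacing $(x,h,a)$ by $(x/\varepsilon,h/\varepsilon,a/\varepsilon^2)$, we take
$\varepsilon=1$ in all proofs. Unless stated otherwise, the positive constants
$c$ and $C$ depend only on $d$, $F$, and $M$.

\section{Discrepancy estimates and shadowing for all time}\label{sec:true}

\subsection{The corrected discrepancy}
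Let $u=U(\psi)$ be a true solution satisfying Assumption~\ref{ass:data}, with
$\varepsilon=1$. Put $p=\nabla\psi$, $A=\nabla^2\psi$, and $z=1-|p|^2$.
Then \eqref{eq:true} becomes
\begin{equation}\label{eq:psi}
 \psi_t=\Delta\psi+S(\psi)z.
\end{equation}
From now on $S$ and its derivatives are evaluated at $\psi$ unless an argument
is shown. With $L=\partial_t-\Delta+2S\,p\cdot\nabla$, differentiation gives
\begin{equation}\label{eq:Lp}
 L\psi=S(1+|p|^2),\qquad Lp=S'z\,p,\qquad Lz=2|A|^2-2S'z(1-z).
\end{equation}
The discrepancy $z$ may be negative, and we first correct it by a decaying term.

\begin{lemma}[Corrected discrepancy]\label{lem:Z}
We have $|\nabla^j\psi|\le C$ for $1\le j\le7$ and all $t\ge0$. There are
$\mu\in(0,\lambda/4]$ and $\nu\in(0,\lambda^2/4]$, depending only on $F$ and $M$,
such that
\[
 E=2M^2e^{\mu\jb{\psi}},\qquad Y=e^{-\nu t}E,\qquad Z=z+Y
\]
satisfy $Z(0)\ge1$ and
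\begin{gather}
 (L+2S')E\ge\nu E,\qquad (L+2S')Z\ge2|A|^2,\label{eq:LZ}\\
 |z|\le Z\le2E,\qquad Y\le2Z,\qquad S'Y\le Ce^{-\nu t}.\label{eq:Zb}
\end{gather}
\end{lemma}

\begin{proof}
Equation \eqref{eq:psi} is locally solvable among functions with bounded
gradient, and the solution continues while the gradient stays bounded. By
uniqueness, $U(\psi)=u$. From \eqref{eq:Lp}, $(L+2S'|p|^2)(-z)\le0$, so the
maximum principle gives $|p|\le M$. Parabolic estimates \cite{LSU} for
$p_t-\Delta p=\nabla(Sz)$ on unit cylinders, including those that meet $t=0$,
bound the higher derivatives uniformly in time.

By \eqref{eq:Lp},
\[
 \frac{LE}{E}=\mu\frac{\psi}{\jb\psi}S\,(1+|p|^2)
 -|p|^2\Bigl(\mu^2\frac{\psi^2}{\jb\psi^2}+\frac{\mu}{\jb\psi^3}\Bigr).
\]
Choose $R$ such that $\psi S/\jb\psi\ge\lambda/2$ and $\jb\psi^{-3}\le\lambda/4$
for $|\psi|\ge R$. In that region $LE/E\ge\mu\lambda/2$. For $|\psi|\le R$ we have
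$LE/E\ge-C\mu$ and $S'\ge c$. Taking $\mu$ and then $\nu$ small proves the first
inequality in \eqref{eq:LZ}. Thus $(L+2S')Y\ge0$, while
$(L+2S')z=2|A|^2+2S'z^2$. This proves the second inequality.

The function $z+Y/2$ is a supersolution for $L+2S'$, is bounded below, and is at
least $1$ initially. Hence it is nonnegative. Together with $z\le1\le E$ and
\eqref{eq:S}, this gives \eqref{eq:Zb}.
\end{proof}

\subsection{Curvature bounds from the discrepancy}

\begin{lemma}[Pointwise curvature estimate]\label{lem:curv}
At every point and for all $t\ge0$,
\begin{equation}\label{eq:curv}
 \sum_{j=2}^5|\nabla^j\psi|^2\le CZ,\qquad |p\cdot\nabla Z|\le CZ.
\end{equation}
Consequently, $|\psi_t|+|z_t|+\sum_{j=0}^4|\nabla^jz|\le C\sqrt Z$.
\end{lemma}

\begin{proof}
Let $B_j=|\nabla^j\psi|^2$, and differentiate $Lp=S'zp$ a total of $j-1$ times,
where $2\le j\le5$. Every term other than $L\nabla^j\psi$ contains either a
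derivative of $p$ of order between $1$ and $j-1$, or a factor $S^{(i)}z$ with
$i\ge1$. The remaining factors are bounded. By \eqref{eq:S} and \eqref{eq:Zb},
\[
 LB_j\le-2B_{j+1}+C\Bigl(S'Z+\sum_{i=2}^jB_i\Bigr).
\]
Choose $c_2\gg c_3\gg c_4\gg c_5=1$ and set $B=\sum_{j=2}^5c_jB_j$. The negative
terms absorb all the $B_i$ with $i\ge3$, and
\[
 (L+4S')B\le-B_3+C(S'Z+B_2).
\]
By \eqref{eq:LZ}, $(L+4S')Z\ge2B_2+2S'Z$. For large $K$, the function
$\Gamma=KZ-B$ therefore satisfies
\begin{equation}\label{eq:Gamma}
 (L+4S')\Gamma\ge S'Z+B_2+B_3,\qquad \Gamma(0)\ge1.
\end{equation}
It is bounded below, so $\Gamma\ge0$. This is the first estimate.

For the second, let $\zeta=p\cdot\nabla z$. The product rule and \eqref{eq:Lp} give
\[
 L\zeta=S'z\zeta+p\cdot\nabla(Lz)-2S'|p|^2\zeta-2S\,Ap\cdot\nabla z-2A:\nabla^2z.
\]
Substituting for $Lz$ and collecting the multiples of $S'\zeta$, we obtain
\[
 (L+4S')\zeta=7S'z\zeta-2S''|p|^4z+2p\cdot\nabla|A|^2
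 -2S\,Ap\cdot\nabla z-2A:\nabla^2z.
\]
Since $\nabla z=-2Ap$ and $\zeta$ is bounded, the right side is at most
$C(S'Z+B_2+B_3)$ in absolute value. Comparison with \eqref{eq:Gamma} yields
$|\zeta|\le C\Gamma\le CZ$. Also $|\nabla Y|\le CY\le CZ$, which completes
\eqref{eq:curv}. The last assertion follows from \eqref{eq:psi}, \eqref{eq:Lp},
and $|z|\le C\min\{1,Z\}$.
\end{proof}

\subsection{Two free energies with the same wells}
The next theorem requires no smallness of the difference between the potentials.

\begin{theorem}[Shadowing for all time]\label{thm:alltime}
Let $F$ and $G$ satisfy Assumption~\ref{ass:F}, with $F''(\pm1)=G''(\pm1)$, and
let $U_G$ be the standing wave of $G$. Let $\psi_0$ satisfy
Assumption~\ref{ass:data}, and let $u^G$ solve
$u_t=\varepsilon^2\Delta u-G'(u)$ with $u^G(0)=U_G(\psi_0)$. There is $s>0$,
depending only on $d$, $F$, $G$, and $M$, such that
\[
 \boxed{U^{-1}(u_{-s})\le U_G^{-1}(u^G)\le U^{-1}(u_s)
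 \quad\text{on }[0,\infty)\times\R^d.}
\]
In particular, $\{u_{-s}>0\}\subset\{u^G>0\}\subset\{u_s>0\}$ at all times.
\end{theorem}

\begin{proof}
In this proof constants may depend on $G$. Let $S_G=-U_G''/U_G'$.
By \eqref{eq:S}, the ratio $(S(\xi)+\lambda_-)/(\lambda_+-S(\xi))$ is comparable
to $e^{\lambda_\pm\xi}$ for $\pm\xi\ge0$, and the same holds for $S_G$.
Hence there is $\sigma_*>0$ such that
\[
 \beta:=S(\psi)-S_G(\psi-\sigma)\ge0\qquad\text{whenever }\sigma\ge\sigma_*.
\]
Both terms are bounded. If $\sigma\le\sigma_*+1$, then also
$\beta\le Ce^{-\lambda|\psi|}$. Since $z\ge-Y$, there is $C_0$ such that
$\beta z\ge-C_0$ for all $\sigma\ge\sigma_*$, and $\beta z\ge-C_0e^{-\nu t}$ for
$\sigma_*\le\sigma\le\sigma_*+1$. Choose $t_0\ge0$ with $C_0e^{-\nu t_0}\le\nu$, and set
\[
 \sigma(t)=\sigma_*+1+C_0(t_0-t)\quad(t\le t_0),\qquad
 \sigma(t)=\sigma_*+e^{-\nu(t-t_0)}\quad(t\ge t_0).
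\]
Take $s=\sigma(0)$, $\psi=U^{-1}(u_s)$, and $\xi=\psi-\sigma(t)$. By \eqref{eq:psi},
\[
 \xi_t-\Delta\xi-S_G(\xi)(1-|\nabla\xi|^2)=-\sigma'+\beta z\ge0.
\]
Thus $U_G(\xi)$ is a bounded supersolution with initial value $U_G(\psi_0)$,
and $u^G\le U_G(\xi)\le U_G(\psi)$. The lower bound follows by replacing $u$
with $-u$, which preserves the hypotheses.
\end{proof}

\section{Long-time error analysis with inference errors}\label{sec:error}

In this section $\varepsilon=1$ in the proofs and constructions, and
Assumptions~\ref{ass:F}--\ref{ass:learned} hold. We shall use the following
consequences of \eqref{eq:rho}:
\begin{equation}\label{eq:sizes}
 \delta_0\le\rho,\quad \delta_1+\delta_a+|m|\le\frac{C\rho}{\ell},\quad
 \tau+h^2+\delta_a\le\frac{\rho}{\sqrt\Lambda},\quad |m|\le\frac\rho\Lambda.
\end{equation}

\subsection{The learned interface profile}
The force $\tilde f=f_\theta+\frac34m(1-u^2)$ vanishes at $\pm1$ and has
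integral zero over $[-1,1]$.

\begin{lemma}[Learned profile]\label{lem:Q}
If $\rho\le c$, there is an increasing solution of $aQ''+\tilde f(Q)=0$ with
$Q(0)=0$ and $Q(\pm\infty)=\pm1$. With $\Sigma=-Q''/Q'$, it satisfies
\begin{gather}
 |Q-U|+|Q'-U'|+|a\Sigma-S|\le C\rho\,(U'+1/\ell)\quad\text{on }\R,\label{eq:QU}\\
 1-Q^2\asymp Q'\le Ce^{-\lambda|\xi|/2},\qquad |\Sigma|\le C,\label{eq:Qb}
\end{gather}
and $|Q^{(j+1)}|+|\Sigma^{(j)}|\le CQ'$ for $1\le j\le6$.
\end{lemma}

\begin{proof}
Let $\hat f=\tilde f/a$ and $e(u)=\rho\,(1-u^2+1/\ell)$. By \eqref{eq:deltas} and
\eqref{eq:sizes}, $|\hat f-f|\le C(1-u^2)e(u)$. The function
$\hat F(u)=-\int_{-1}^u\hat f$ vanishes at both wells. Integrating from the
nearer one gives $|\hat F-F|\le C(1-u^2)^2e(u)$. For small $\rho$, the function
$\hat W=(2\hat F)^{1/2}$ thus satisfies
\[
 |\hat W/W-1|+|\hat f/\hat W-f/W|\le Ce(u).
\]
It is bounded in $C^7$, because $\hat F/(1-u^2)^2$ is bounded in $C^7$ and bounded
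below. Define $Q'=\hat W(Q)$, $Q(0)=0$. Then $\Sigma=-\hat W'(Q)=(\hat f/\hat W)(Q)$,
and the derivative bounds follow by the chain rule.

The function $\omega=U^{-1}(Q)$ has $\omega(0)=0$ and $|\omega'-1|\le Ce(Q)\le1/2$.
This gives \eqref{eq:Qb} and then $|\omega(\xi)-\xi|\le C\rho(1+|\xi|/\ell)$.
For $|\xi|\le\ell$ we conclude that $|Q-U|\le C\rho U'$. For $|\xi|\ge\ell$ we have
$|Q-U|\le C\rho(|\xi|/\ell)e^{-\lambda|\xi|/2}\le C\rho/\ell$. In particular
$e(Q)\le C\rho(U'+1/\ell)$. The rest of \eqref{eq:QU} follows because
$W$ and $f/W=-W'$ are Lipschitz and $\delta_a\le C\rho/\ell$.
\end{proof}

To cancel the leading grid error, define $r$ by $r(0)=0$ and
$r'=\Sigma'/12-\Sigma^2/24$. Then $|r|\le C|\xi|$, the derivatives
$r',\dots,r^{(6)}$ are bounded, and
\begin{equation}\label{eq:r}
 Q'(2\Sigma r'-r'')=\tfrac1{12}Q''''.
\end{equation}
Indeed, $-12Q'^2r'=Q'Q'''-Q''^2/2$, and \eqref{eq:r} follows by differentiation.

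\subsection{A barrier for the ETD1 scheme}
Let $\psi$ be the phase function of any true solution as in
Section~\ref{sec:true}. For small $\rho$ we have
$-\tilde f'(\pm1)\ge\lambda^2/2\ge2\nu$. By \eqref{eq:Zb} and \eqref{eq:Qb},
we can therefore fix $C_1$ and $C_2$ such that
\begin{equation}\label{eq:C12}
 |S(\psi)-S(\psi-\sigma)|\,Y\le C_1\sigma e^{-\nu t}\quad(0\le\sigma\le1),
 \qquad -\tilde f'(Q)\ge2\nu-C_2Q'.
\end{equation}
Given $K_1,K_2\ge1$, set
\[
 \vartheta(t)=e^{-\nu t}+\Lambda^{-1},\qquad q=K_2\rho\,\vartheta,\qquad
 \gamma=K_1\rho/\ell,
\]
and define $\sigma$ on $[0,T]$ by
\begin{equation}\label{eq:sigma}
 -\sigma'=C_1e^{-\nu t}\sigma+C_2q,\qquad \sigma(T)=K_2\rho.
\end{equation}
Since $\int_0^T\vartheta\le C$,
\begin{equation}\label{eq:sigmab}
 K_2\rho\le\sigma\le CK_2\rho,\qquad |\sigma'|+|\sigma''|\le CK_2\rho\,\vartheta.
\end{equation}
Put $\xi=\psi-\sigma(t)$ and $b=\sum_ip_i^4$. For $0\le k\le\ell$, define
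\begin{equation}\label{eq:barrier}
 w_k=kZ+2Ee^{-k},\qquad
 v_k=Q(\xi)+Q'(\xi)\bigl[\gamma w_k+h^2r(\xi)b\bigr]+q.
\end{equation}
The barrier will be $\min_kv_k$. We call $k$ \emph{active} at $(t,x)$ if it attains
this minimum, that is, if it minimizes $w_k(t,x)$. Since $0<Z\le2E$, an active
$k$ satisfies
\begin{equation}\label{eq:active}
 2Ee^{-k}=\max\{Z,2E/\Lambda\}.
\end{equation}
Thus $\min_kw_k$ is a truncation of the entropy $Z+Z\log(2E/Z)$. Its role is to
control errors far from the interface, where $S'$ is small. All derivatives
below are taken with $k$ fixed.

\begin{lemma}[Barrier inequality]\label{lem:barrier}
There are $K_1$, $K_2$, and $\rho_*>0$, depending only on $d$, $F$, and $M$, with
the following property for $\rho\le\rho_*$. If $0\le t'\le t\le T$, $t-t'\le\tau$,
and $k$ is active at $(t,x)$, then
\[
 (\partial_tv_k+\Lk v_k)(t,x)\ge H(v_k(t',x)).
\]
The number $K_2$ may be taken larger than any prescribed constant.
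\end{lemma}

\begin{proof}
The functions $Q$, $\Sigma$, $r$ and their derivatives are evaluated at $\xi$.
Constants $C$ and the $O$-notation do not depend on $K_1,K_2$, whereas $C_K$ may.
We take $\rho$ so small, in terms of $K_1$ and $K_2$, that
\[
 \sigma\le1,\qquad K_1\rho\le1,\qquad|\sigma'|+|\sigma''|+q+|q'|\le\vartheta .
\]

\emph{Step 1: the available margins.} Set
\begin{gather*}
 J_1=Q'S'Z,\qquad J_2=Q'Z/\ell,\qquad J=J_1+J_2+\vartheta,\\
 \Nn=Q'\sqrt Z+(1+|\xi|)Q'Z+\vartheta+\Lambda^{-1/2}.
\end{gather*}
By Lemma~\ref{lem:Q} and $\mu\le\lambda/4$,
\begin{equation}\label{eq:tails}
 Q'\le C(S'+\rho/\ell),\qquad (1+|\xi|)Q'E\le Ce^{-\lambda|\xi|/8}.
\end{equation}
The last quantity is at most $C/\Lambda$ when $|\xi|\ge8\ell/\lambda$. It follows that
\begin{equation}\label{eq:absorb}
 Q'^2Z\le C(J_1+\rho J_2),\qquad (\tau+h^2+\delta_a)\Nn\le C\rho J.
\end{equation}
For the second estimate, use \eqref{eq:sizes}, the inequality
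$\Lambda^{-1/2}Q'\sqrt Z\le Q'^2Z+\Lambda^{-1}$, and, for $|\xi|\le8\ell/\lambda$,
the bound $\Lambda^{-1/2}(1+|\xi|)\le C/\ell$.

Write $w=w_k$. By \eqref{eq:active}, $w\le(\ell+1)Z+2E/\Lambda$.
Lemma~\ref{lem:curv} gives $|p\cdot\nabla w|\le Cw$ and
$|w_t|+\sum_{j\le4}|\nabla^jw|\le C(k\sqrt Z+w)$. Hence
\begin{equation}\label{eq:wb}
 \gamma Q'w\le CK_1\rho\,(Q'Z+\Lambda^{-1}),\qquad
 \gamma Q'\Bigl(|w_t|+\sum_{j=0}^4|\nabla^jw|\Bigr)\le CK_1\rho\,\Nn.
\end{equation}
By \eqref{eq:tails} and Lemma~\ref{lem:Z}, the function $v_k$, its spatial
derivatives up to order six, and its time derivatives up to order two are
bounded by $C$ on $[0,T]\times\R^d$. This holds for every $k\in[0,\ell]$.

\emph{Step 2: the profile.} Let $V=Q(\xi)$. From \eqref{eq:psi},
\[
 V_t-a\Delta V-\tilde f(V)=Q'\Res,\qquad
 \Res=-\sigma'+(1-a)\Delta\psi+\beta z,
\]
where $\beta=S(\psi)-a\Sigma(\xi)$. Split
$\beta=[S(\psi)-S(\xi)]+[S(\xi)-a\Sigma(\xi)]$. The first bracket is comparable to
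$\sigma S'$ and the second is $O(\rho(S'+1/\ell))$. Multiply the first by $z=Z-Y$,
and use $|z|\le Z$ for the second. By \eqref{eq:curv}, \eqref{eq:C12},
\eqref{eq:sigma}, \eqref{eq:sigmab}, and \eqref{eq:absorb},
\begin{equation}\label{eq:step2}
 Q'\Res\ge cK_2\rho J_1+C_2Q'q-C\rho J.
\end{equation}
We also have
\begin{equation}\label{eq:betab}
 |\beta|\le C_K\rho\,(S'+1/\ell),\qquad
 |\Res|\le C_K\rho\,(\vartheta+S'+1/\ell).
\end{equation}
After decreasing $\rho$, we may assume $|\beta|\le S'+1/\ell$.

\emph{Step 3: the entropy corrector.} Let $\Pop=\partial_t-a\Delta-\tilde f'(V)$.
Using $aQ'''+\tilde f'(Q)Q'=0$ and $Q'''=(\Sigma^2-\Sigma')Q'$, we find
$\Pop Q'=-Q'(\Sigma\Res+a\Sigma'z)$. For any function $g$, therefore,
\begin{equation}\label{eq:P}
 \Pop[Q'g]=Q'\bigl[Lg+(1-a)\Delta g-2\beta\,p\cdot\nabla g
 -(\Sigma\Res+a\Sigma'z)g\bigr].
\end{equation}
Take $g=w$. By \eqref{eq:LZ} and \eqref{eq:active}, $Lw\ge\nu Z-2S'w$.
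Since $|\Sigma'|\le CQ'$, estimates \eqref{eq:absorb} and \eqref{eq:wb} give
\[
 \gamma Q'\bigl(2S'+|a\Sigma'z|\bigr)w\le CK_1\rho\,(J_1+\vartheta)+C_K\rho^2J.
\]
By \eqref{eq:wb}, \eqref{eq:betab}, and $Q'Z\le C$,
\[
 \gamma Q'\bigl(|\beta\,p\cdot\nabla w|+|\Sigma\Res|w\bigr)
 \le C_K\rho^2(Q'Z+\Lambda^{-1})(\vartheta+S'+1/\ell)\le C_K\rho^2J.
\]
Finally, $\gamma Q'\delta_a|\Delta w|\le C_K\rho\,\delta_a\Nn\le C_K\rho^2J$. Thus
\begin{equation}\label{eq:step3}
 \gamma\Pop[Q'w]\ge\nu K_1\rho J_2-CK_1\rho\,(J_1+\vartheta)-C_K\rho^2J.
\end{equation}

\emph{Step 4: the grid corrector.} By \eqref{eq:Lp},
$Lb=4S'zb-12\sum_ip_i^2|\nabla p_i|^2=O(Z)$. Also $\nabla b=O(\sqrt Z)$.
Formula \eqref{eq:P} yields
\[
 |\Pop[Q'b]|\le CQ'\bigl(Z+\delta_a+|\beta|\sqrt Z+\vartheta\bigr).
\]
We have $|r\beta|\le C$ for $|\xi|\le8\ell/\lambda$. Using \eqref{eq:tails} in the
complementary region, we get $r\Pop[Q'b]=O(\Nn)$. The product rule gives
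\begin{align*}
 \Pop[Q'rb]={}&r\Pop[Q'b]-2aQ'r'\,p\cdot\nabla b\\
 &+Q'b\bigl[r'(\psi_t-\sigma'-a\Delta\psi)+a(1-z)(2\Sigma r'-r'')\bigr].
\end{align*}
By \eqref{eq:r} and Lemma~\ref{lem:curv},
\begin{equation}\label{eq:step4}
 \Pop[Q'rb]=\tfrac a{12}bQ''''+O(\Nn).
\end{equation}
On the other hand, $\partial_i^4V=Q''''p_i^4+O(Q'\sqrt Z)$. Taylor's formula,
\eqref{eq:wb}, and $h^2\le\Nn$ show that
\begin{equation}\label{eq:grid}
 \Delta_hv_k=\Delta v_k+\tfrac{h^2}{12}bQ''''+O(h^2\Nn).
\end{equation}
The terms containing $Q''''$ will cancel.

\emph{Step 5: the remaining terms.} By \eqref{eq:C12} and $q'\ge-\nu q$,
\begin{equation}\label{eq:step5}
 \Pop q\ge\nu K_2\rho\,\vartheta-C_2Q'q.
\end{equation}
Next, $Q'^2Z^2\le CQ'^2Z+2Q'^2Y^2\le CJ$ and $h^4\le\rho^2/\Lambda$.
Hence $(v_k-V)^2\le C_K\rho^2J$. Since $f_\theta\in C^{1,1}$ and $|m|\le\rho/\Lambda$,
\begin{equation}\label{eq:nonlin}
 f_\theta(v_k)\le\tilde f(V)+\tilde f'(V)(v_k-V)+C\rho J+C_K\rho^2J.
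\end{equation}
Lemma~\ref{lem:curv} and \eqref{eq:wb} give $|\partial_tv_k|\le C\Nn$ at $(t,x)$.
As $|\partial_t^2v_k|\le C$ and $\tau\le\Nn$,
\begin{equation}\label{eq:time}
 |H(v_k(t,x))-H(v_k(t',x))|\le C\tau\Nn.
\end{equation}

\emph{Step 6: choice of the constants.} Combining \eqref{eq:step2} and
\eqref{eq:step3}--\eqref{eq:time} with \eqref{eq:absorb}, we obtain
\begin{align*}
 \partial_tv_k+\Lk v_k-H(v_k(t',x))\ge{}&
 (cK_2-CK_1)\rho J_1+\nu K_1\rho J_2\\
 &+(\nu K_2-CK_1)\rho\,\vartheta-C\rho J-C_K\rho^2J.
\end{align*}
The right side is nonnegative if we choose first $K_1$ large, then $K_2$ large,
and finally $\rho_*$ small.
\end{proof}

\subsection{Fully discrete shadowing estimate}

\begin{theorem}[Long-time shadowing of the learned rollout]\label{thm:main}
Let Assumptions~\ref{ass:F}--\ref{ass:learned} hold, and let $\rho$ be given by
\eqref{eq:rho}. There is $C=C(d,F,M)$ such that, for all $\varepsilon,\tau,h>0$
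and $T\ge0$,
\begin{equation}\label{eq:main}
 \boxed{u_{-C\rho}(t_n)-C\rho\le u_h^n\le u_{C\rho}(t_n)+C\rho,\qquad t_n\le T,}
\end{equation}
at every grid point. The same estimate holds for $h=0$ and for $\tau=h=0$.
\end{theorem}

\begin{proof}
If $\rho>\rho_*$, the assertion holds with $C=2/\rho_*$, since all states lie in
$[-1,1]$. Let $\rho\le\rho_*$ and $s=\sigma(0)$, which does not depend on the
solution. Form the barrier \eqref{eq:barrier} with $\psi=U^{-1}(u_s)$, and set
$v=\min_{0\le k\le\ell}v_k$. This function is bounded and uniformly Lipschitz
in time.

Fix a grid point $x$ and a time $t\in(t_n,t_{n+1})$, $t_{n+1}\le T$, at which
$v(\cdot,x)$ is differentiable. Let $k$ be active there. Since $v\le v_k$ with
equality at $(t,x)$, we have $v_t=\partial_tv_k$ and $\Delta_hv\le\Delta_hv_k$ at
this point. Lemma~\ref{lem:barrier} and the monotonicity of $H$ give
\[
 v_t+\Lk v\ge H(v_k(t_n,x))\ge H(v(t_n,x)).
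\]
This holds for almost every $t$. Variation of constants and positivity of the
semigroup imply $v(t_{n+1})\ge\Phi(v(t_n))$.

At $t=0$ we have $\xi=\psi_0$. Since $w_k\ge0$, \eqref{eq:QU} yields
\[
 v(0)\ge Q(\psi_0)-Ch^2+K_2\rho\ge U(\psi_0),
\]
provided $K_2$ is large. As $\Phi$ preserves order, $u_h^n\le v(t_n)$ by induction.
Taking $k=0$ and using \eqref{eq:QU} and \eqref{eq:tails}, we also have
$v\le U(\psi)+C\rho=u_s+C\rho$. Since $s\le C\rho$, the upper bound follows.

The lower bound follows by the reflection $u\mapsto-u$. The last assertion
follows by letting $h$, and then $\tau$, tend to zero with $T$ fixed, using the
standard convergence of the scheme on bounded time intervals.
\end{proof}

\begin{corollary}[Forward errors]\label{cor:forward}
Under the assumptions of Theorem~\ref{thm:main}, let $u_{h,s}^n$ be the rollout
from $U(\psi_0+s)$. For every bounded interval $I$, every grid point $x$, and
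$t_n\le T$,
\[
 \int_I|u_{h,s}^n(x)-u_s(t_n,x)|\,ds\le C(1+|I|)\rho.
\]
If in addition $\varepsilon\,\partial_1\psi_0\ge1/M$ on $\R^d$, then
$\|u_h^n-u_0(t_n)\|_\infty\le C\rho$ without averaging.
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} to $\psi_0+s$, with $\eta=C\rho$. This gives
$|u_{h,s}^n-u_s|\le u_{s+\eta}-u_{s-\eta}+\eta$. The integral of
$u_{s+\eta}-u_{s-\eta}$ over $I$ is at most $4\eta$, since $|u_s|\le1$.
In the second case $\psi_0(x)+\eta\le\psi_0(x+M\eta e_1)$. By comparison and the
gradient bound, $u_\eta(t,x)\le u_0(t,x+M\eta e_1)\le u_0(t,x)+C\eta$.
The lower bound is analogous.
\end{proof}

\begin{corollary}[Equalizing the well depths]\label{cor:depth}
Let Assumptions~\ref{ass:F}--\ref{ass:learned} hold, and put
$\delta_F=\|F_\theta'-F'\|_{L^\infty(-1,1)}$. Run the scheme with
\[
 \overline F_\theta(u)=F_\theta(u)-\tfrac m4(3u-u^3)
\]
and a stabilization parameter such that Assumption~\ref{ass:learned} also holds
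for $\overline F_\theta$. Then Theorem~\ref{thm:main} and
Corollary~\ref{cor:forward} hold with $\rho$ replaced by
\[
 \boxed{\delta_F^{7/8}\log(3+T)+(\tau+h^2/\varepsilon^2+\delta_a)\sqrt{3+T}.}
\]
\end{corollary}

\begin{proof}
The corrected potential has equal well depths. Since $|m|\le2\delta_F$, the
function $g=\overline F_\theta'-F'$ satisfies $\|g\|_\infty\le\frac52\delta_F$.
It is bounded in $C^8$, so interpolation gives $\|g'\|_\infty\le C\delta_F^{7/8}$.
Take $\delta_0=0$ and $\delta_1=\|g'\|_\infty$ in \eqref{eq:deltas}.
\end{proof}

\begin{remark}[From training to long-time prediction]
The correction uses only the trained network and the knowledge that the true
wells have equal depth. Any bound for $\delta_F$ on $[-1,1]$ can be inserted into
Corollary~\ref{cor:depth}, for instance the training-residual bound of
\cite[Section~2.4]{HJL}. If the well curvatures are also exact and
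$\tau=h=\delta_a=0$, then \eqref{eq:main} holds with $\rho=\delta_0$ for all time.
\end{remark}

\begin{remark}[The initial shift is necessary]
Take $f=u-u^3$, $\psi_0=0$, and $f_\theta=f+\delta(1-u^2)^2(1-7u^2)$. Then
$m=\delta_1=0$ and $\delta_0=6\delta$. The true solution is identically zero, while
the learned one exceeds $1/2$ after a time of order $\log(1/\delta)$.
\end{remark}

\section{Examples showing that the horizons are sharp}\label{sec:sharp}

In this section $\varepsilon=1$, $f(u)=u-u^3$, and $U(\xi)=\tanh(\xi/\sqrt2)$.
The two lemmas below quantify familiar effects: the delay caused by
stabilization (compare \cite{XLWB}) and the exponentially slow motion of fronts
\cite{CP}. We include proofs because we need them with uniform constants.

\subsection{A shrinking circle}

\begin{lemma}[Mobility of the scheme]\label{lem:circle}
Let $d=2$, $a=1$, $f_\theta=f$, $\kappa=3$, $h=0$, and $\psi_0=R-\jb x$.
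Suppose that $R$ is large, $\tau\ge0$, and $\tau^2R\le1$. Set
$\mu_\tau=(1+17\tau/10)^{-1}$ and $D_n=(R^2-2\mu_\tau t_n)^{1/2}-\jb x$.
For $t_n\le R^2/3$,
\[
 U(D_n-C)-CR^{-2}\le u_h^n\le U(D_n+C)+CR^{-2}.
\]
\end{lemma}

\begin{proof}
Here we use the polynomial $H(y)=3y+f(y)$, which is increasing on $[-1.1,1.1]$.
The function $\chi=-\frac65U'\log\cosh(\xi/\sqrt2)$ solves
\[
 -\chi''-f'(U)\chi=\bigl(f'(U)-\tfrac25\bigr)U'.
\]
Let $\dot\varrho=-\mu_\tau/\varrho\pm K^2R^{-2}$, $\varrho(0)=R\pm1$, and
\[
 v^\pm=U(D)+\frac{\tau\mu_\tau}{2\varrho}\chi(D)\pm KR^{-2},\qquad D=\varrho(t)-\jb x.
\]
We take $K$ large and then $R$ large. For $t\le R^2/3$ we have
$\varrho=(R^2-2\mu_\tau t)^{1/2}+O(K^2)$. The sum of the first two terms of $v^\pm$
lies between $U(D-1)-R^{-2}$ and $U(D+1)+R^{-2}$. It therefore suffices to show
that $v^+$ is a supersolution and $v^-$ a subsolution of the scheme.

Put $\mathcal E(v)=(1+\frac\tau2H'(v))v_t-\Delta v-f(v)$, and note that
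$1+\frac\tau2H'(U)=\mu_\tau^{-1}+\frac\tau2(f'(U)-\frac25)$. We have
$\Delta\jb x=\jb x^{-1}+\jb x^{-3}$ and $|\nabla\jb x|^2=1-\jb x^{-2}$, and $U'$ and
$\chi$ decay exponentially. The terms of order $1/R$ cancel, leaving
\[
 \pm\mathcal E(v^\pm)=K^2R^{-2}\bigl(1+\tfrac\tau2H'(U)\bigr)U'
 +KR^{-2}(2-3\sqrt2\,U')+O(R^{-2})\ge KR^{-2}.
\]
The implied constant is independent of $K$. This proves the claim if $\tau=0$.
For $\tau>0$ and $v=v^\pm$, variation of constants and Taylor's formula give
\begin{multline*}
 v(t_{n+1})-\Phi(v(t_n))=\int_0^\tau e^{-(\tau-s)(3-\Delta)}
 \Bigl[\mathcal E(v)(t_n+s)\\
 +\bigl(s-\tfrac\tau2\bigr)(H'(v)v_t)(t_n)+O(\tau^2/R)\Bigr]ds.
\end{multline*}
The middle term contributes $O(\tau^3/R)$, since $s-\tau/2$ has mean zero and
$\|H'(v)v_t\|_{C^2}\le C/R$. As $\tau^2/R\le R^{-2}$, the first term determines
the sign.
\end{proof}

\subsection{Two interacting fronts}

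\begin{lemma}[Lifetime of an interval]\label{lem:fronts}
Let $d=1$, let $R$ be large and $\delta\ge0$ small, and let $u$ solve
\eqref{eq:true} with $|u|\le1$. If $u(0)\ge U(R-|x|)-\delta$, then $u(t,0)>1/2$
for $t\le ce^{2\sqrt2R}$. If $u(0)\le U(R-|x|)$, then $u(t,\cdot)<-1/2$ for
$t\ge Ce^{2\sqrt2R}$.
\end{lemma}

\begin{proof}
For $\varrho>0$, set $v=v_\varrho=U(\varrho+x)+U(\varrho-x)-1$ and
$\eta=e^{-2\sqrt2\varrho}$. With $y_\pm=1-U(\varrho\pm x)$, we have
$y_+y_-=\eta(2-y_+)(2-y_-)$ and $1+v=2-y_+-y_-$. It follows that $|v|<1$ and
\[
 -v_{xx}-f(v)=3y_+y_-(1+v)=\frac{6\eta}{1-\eta}(1+v)^2,\qquad
 \frac{1-v^2}{\sqrt8}\le\partial_\varrho v\le\sqrt2.
\]
Moreover, $v_R\le U(R-|x|)\le v_{R+C}$. The second inequality holds because, for
$x\ge0$, $U(R+1-x)-U(R-x)\ge ce^{-\sqrt2(R+x)}$ and
$1-U(R+C+x)\le2e^{-\sqrt2(R+C+x)}$. Recall that $f'(v)=-2+3(1-v^2)$.

For the first assertion, let $q=\eta+\delta e^{-t}$, $\dot\varrho=-400q$, and
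$\varrho(0)=R$. While $\varrho\ge R-1$, the residual of $v-20q$ in \eqref{eq:true}
is at most
\[
 \bigl(60-400/\sqrt8\bigr)q(1-v^2)+25q-40q+O(q^2)\le0.
\]
We have $\varrho\ge R-1$ up to time $ce^{2\sqrt2R}$, and comparison gives the assertion.

For the second, let $\dot\varrho=-k^2\eta$ and $\varrho(0)=R+C$, with $k>0$ small.
While $\varrho>0$, the residual of $v+k\eta$ is at least
\[
 \eta\bigl[6(1+v)^2-6k(1+v)+2k-Ck^2\bigr]\ge0.
\]
The radius reaches zero by time $Ce^{2\sqrt2R}$, and then $u\le-1+k$. This constant
is a supersolution, so the bound persists.
\end{proof}

\subsection{Optimality of the growth rates}

\begin{theorem}[Sharp prediction horizons]\label{thm:sharp}
Let $f=u-u^3$ and $\varepsilon=1$. There are constants $C$ and $M$ with the
following property. For every small $\delta>0$ and each row of the table, there
is an initial state on $\R^d$ satisfying Assumption~\ref{ass:data} whose rollout,
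with $h=0$ and $\kappa=3$, is not $1$-shadowed up to the listed time.
\begin{center}
\begin{tabular}{clccccc}
\toprule
 & Source of error & $d$ & $a$ & $f_\theta$ & $\tau$ & $T$\\
\midrule
{\rm(i)} & well depths & $1$ & $1$ & $f+\delta(1-u^2)$ & $0$ & $C/\delta$\\
{\rm(ii)} & diffusion & $2$ & $1+\delta$ & $(1+\delta)f$ & $0$ & $C/\delta^2$\\
{\rm(iii)} & time step & $2$ & $1$ & $f$ & $\delta$ & $C/\delta^2$\\
{\rm(iv)} & well curvature & $1$ & $1$ & $(1+\delta)^2f$ & $0$ & $e^{C/\delta}$\\
\bottomrule
\end{tabular}
\end{center}
Consequently, Theorem~\ref{thm:main} becomes false if the factor multiplying
any one of $|m|$, $\delta_a$, $\tau$, or $\delta_1$ in \eqref{eq:rho} is replaced
by a function of smaller order as $T\to\infty$.
\end{theorem}

\begin{proof}
In each case we find a point where either the rollout exceeds $1/2$ and
$u_1<-1/2$, or the rollout is below $-1/2$ and $u_{-1}>1/2$. This contradicts
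\eqref{eq:shadow} with $\eta=1$. Below, $K$ is a large constant and $R=K/\delta$.

(i) Take $\psi_0=x$. Then $u_1=U(x+1)$, while the learned solution is
$U(x+\sqrt2\,\delta t)$. Evaluate at $t=3/\delta$ and $x=-2.6$.

(ii) Take $\psi_0=R-\jb x$ and $t=R^2/4$. The learned solution is
$u_0((1+\delta)t)$. By Lemma~\ref{lem:circle} with $\tau=0$, its interface lies
inside that of $u_{-1}(t)$ by at least $c\delta R-C=cK-C$. Evaluate midway between
the two interfaces.

(iii) Take the same $\psi_0$ and $t_n\in[R^2/5,R^2/4]$. Since $1-\mu_\tau\ge\tau$
for small $\tau$, Lemma~\ref{lem:circle} puts the numerical interface outside that
of $u_1(t_n)$ by at least $cK-C$.

(iv) Take $\psi_0=R-\jb x$ on $\R$. The learned solution is
$\hat u((1+\delta)^2t,(1+\delta)x)$, where $\hat u$ solves \eqref{eq:true}.
With $R'=(1+\delta)(R-1)\ge R+K-2$,
\[
 \hat u(0,y)\ge U\Bigl(\frac{R'-|y|}{1+\delta}\Bigr)\ge U(R'-|y|)-\delta.
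\]
By Lemma~\ref{lem:fronts}, $u_1<-1/2$ at $t=Ce^{2\sqrt2(R+1)}$. For large $K$ we have
$(1+\delta)^2t\le ce^{2\sqrt2R'}$, so the learned solution still exceeds $1/2$ at $x=0$.

In all four cases we may take $\delta_0=0$ and $\delta_1\le3\delta$, with $\delta_1=0$
in (iii). We have $m=0$ except in (i), where $|m|=4\delta/3$. Replacing the relevant
factor by one of smaller order would therefore make $\rho$ tend to zero with
$\delta$ at the listed time.
\end{proof}

\begin{remark}[Structure preservation and accuracy]
The model in (i) preserves the maximum bound, dissipates its own energy, and is
$O(\delta)$-close to the true model in every $C^k$ norm. It nevertheless fails at
time $C/\delta$. At the same $C^2$ accuracy, a model with equal well depths and
exact diffusion is shadowed with a small shift up to time $e^{c/\delta}$, in the
absence of discretization errors.
\end{remark}

\section{Conclusions and extensions}\label{sec:concl}

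For a balanced double well with strictly concave square root, and a learned
potential that is stationary at the same wells, the inference error splits into
parts with very different lifetimes. In the sense of order shadowing, a
difference in well depths limits the prediction to times of order $1/|m|$.
Diffusion and time-step errors limit it to the inverse square of their size, and
an error in the well curvatures limits it to exponentially long times. The
remaining shape error does not accumulate. The first limitation can be removed
after training by subtracting one cubic polynomial.

We have not proved that the rate attached to $h^2$ is optimal, and
Theorem~\ref{thm:main} says nothing once $\rho$ is of order one. The concavity of
$\sqrt F$ is used in Lemmas~\ref{lem:Z} and~\ref{lem:curv} and in the sign of the
shift term. We do not know whether the results hold for every nondegenerate
balanced double well. Systems and Cahn--Hilliard dynamics have no comparison
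principle in general and would require a different argument.

\end{document}
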